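# THE COST OF HAVING NO PRIOR KNOWLEDGE OF THE OPERATOR IN SPLIT FEASIBILITY AND SPLIT EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how much can be lost by solving the split feasibility problem $x\in C$, $Ax\in Q$ with no prior knowledge of $A$. We assume that $C$ is a known bounded closed convex set and that $A(C)$ is a compact subset of an infinite-dimensional Hilbert space. Only projections onto $Q$ and products with $A$ and $A^*$ are counted. Suppose that the best deterministic method which knows $A$ completely needs $N$ projections to reach a given accuracy. We construct one method, knowing nothing about $A$, that reaches this accuracy with $O(N^2)$ projections and $O(N^3)$ products. We prove that both orders are optimal, even for randomized methods that are told $\|A\|$. The lower bound for projections holds under any dimension-independent budget of products. The upper bounds extend to split minimization and, with larger exponents that we do not claim to be sharp, to split equilibrium and fixed point problems.

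**Keywords:** split feasibility problem; split equilibrium problem; operator norm; oracle complexity; quasi-nonexpansive mapping

**MSC2020:** 47J25, 47H09, 90C25, 68Q25.

## 1. INTRODUCTION

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be bounded and linear. The Split Feasibility Problem (SFP) of Censor and Elfving [6] asks for

$$x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1}$$

The Split Equilibrium Problem (SEP), studied by Kazmi and Rizvi [8], requires in addition that

$$F_1(x^*,x)\ge0\quad\forall x\in C,\qquad F_2(Ax^*,y)\ge0\quad\forall y\in Q, \tag{2}$$

where $F_1,F_2$ are monotone bifunctions. Under the usual assumptions, the resolvent $T_r^F$ is firmly nonexpansive and its fixed point set is the equilibrium set $EP(F)$, see [7]. For $F_2=0$ the resolvent is the metric projection $P_Q$.

Byrne [4] solved (1) by the iteration

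$$x_{n+1}=P_C\big(x_n+\xi A^*(P_Q-I)Ax_n\big),\qquad 0<\xi<2/\|A\|^2 .$$

López et al. [13] replaced $\xi$ by a step size computed from the current residual, so that $\|A\|$ is not needed. Abass, Ogbuisi and Mewomo [1] used a step size $\xi_n$ of this kind in a viscosity scheme for the SEP and a family of quasi-nonexpansive multi-valued mappings $T_i$. Their scheme is built on the step

$$u_n=T^{F_1}_{r_n}\big(x_n+\xi_nA^*(T^{F_2}_{r_n}-I)Ax_n\big).$$

These methods learn about $A$ only through the products that they compute. This raises a question which a convergence theorem does not answer: *how far behind the best method designed for a given $A$ must a method without prior knowledge of $A$ fall?*

From now on $C$ is bounded, $H_2$ is infinite-dimensional and $\varepsilon>0$. An *$\varepsilon$-solution* of (1) is a point $x\in C$ with $d(Ax,Q)\le\varepsilon$. A *projection* is one evaluation of $P_Q$, and a *product* is one evaluation of $A$ or $A^*$, at any point. Every method knows $C$ and $\varepsilon$, and all other computation is free.

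**Definition 1.1.** *An informed method is a deterministic method that knows $A$ and learns about $Q$ only by projections. We write $\mathcal N(A,C,\varepsilon)$ for the least integer $N\ge1$ such that some informed method finds an $\varepsilon$-solution with at most $N$ projections for every closed convex $Q$ meeting $A(C)$.*

**Definition 1.2.** *A blind method learns about $A$ only by products and about $Q$ only by projections.*

Classical complexity theory considers the worst operator of a given norm. Nesterov's method [18] then needs $O(1+\|A\|\operatorname{diam}C/\varepsilon)$ steps, and Nemirovsky [16] proved matching lower bounds for linear equations. Liu et al. [11] adapted gradient methods to the unknown spectrum of a quadratic function. Kornowski and Shamir [9] proved lower bounds on products for matrix games over the simplex. Lan and Zhou [10] counted gradients and linear minimizations separately, in terms of the diameter of the feasible set.

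Very recently, Bullins et al. [3], Martínez-Rubio et al. [15] and Loginov et al. [12] showed that the known geometry of an $\ell_p$ ball permits rates much faster than the Euclidean ones. The transition between acceleration and cutting planes in finite dimension is determined in [23], and the cost of unknown angles between two affine subspaces is studied in [24]. To our knowledge, no earlier work compares blind methods with $\mathcal N(A,C,\varepsilon)$ for arbitrary $A$ and $C$.

Prompted by [1] and [13], we make this comparison when $A(C)$ is compact, as it is for every compact $A$. One blind method needs only $O(\mathcal N^2)$ projections and $O(\mathcal N^3)$ products, with absolute constants (Theorem 3.1). Neither order can be improved in a dimension-independent bound, even with randomization and exact knowledge of $\|A\|$ (Theorem 3.2). Thus knowing the norm does not reduce the worst-case gap, while knowing the operator can reduce the total number of evaluations to its cube root, and no further. These results concern numbers of evaluations, and we make no claim about arithmetic cost.

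## 2. PRELIMINARIES

We collect the known results that we need. Write $t_+=\max(t,0)$, $\log_+t=(\log t)_+$ and $(a\otimes b)x=\langle b,x\rangle a$. Relative entropy is denoted by $\mathrm{KL}$. Constants in $O(\cdot)$ are absolute.

A function is called *smooth convex* if it is convex and its gradient is $1$-Lipschitz. An example is $f=\frac12d(\cdot,Q)^2$, for which $\nabla f=I-P_Q$.

**Lemma 2.1.** [2] *If $\psi$ is convex on a Hilbert space and $\nabla\psi$ is $\lambda$-Lipschitz, then*
$$\psi(u)\ge\psi(w)+\langle\nabla\psi(w),u-w\rangle+\tfrac1{2\lambda}\|\nabla\psi(u)-\nabla\psi(w)\|^2 .$$

**Lemma 2.2.** [14, Section 5] *Marginals of log-concave densities are log-concave. A real log-concave random variable $\zeta$ with mean $0$ and variance $1$ has density at most $1$, and $\mathbb P(|\zeta|>t)\le e^{1-t}$.*

**Lemma 2.3.** (Gibbs' variational inequality) *For probability measures $\rho,\pi$ and a $\rho$-integrable function $\phi$,*
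$$\mathbb E_\rho\phi\le \mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^\phi .$$
*In particular, $\rho(E)\log(1/\pi(E))\le\mathrm{KL}(\rho\|\pi)+\log2$ for every event $E$.*

**Lemma 2.4.** (Szarek's volume ratio theorem, [19, Theorem 6.1]) *Let $d$ be even. Let $Z\subset\mathbb R^d$ be a symmetric convex body that contains the centred Euclidean ball of radius $t$ and has at most $\lambda^d$ times its volume. Then some subspace $F$ of dimension $d/2$ satisfies $\|u\|\le(4\pi\lambda)^2t$ for all $u\in Z\cap F$.*

## 3. MAIN RESULTS

**Theorem 3.1.** *There is a deterministic blind method with the following property. Let $C$ be bounded, $H_2$ infinite-dimensional and $A(C)$ compact, and put $\mathcal N=\mathcal N(A,C,\varepsilon)$. If $A(C)\cap Q\neq\emptyset$, the method returns an $\varepsilon$-solution after $O(\mathcal N^2)$ projections and $O(\mathcal N^3)$ products.*

*More generally, let $f$ be smooth convex on $H_2$ and have a global minimizer in $A(C)$. Then the method returns $x\in C$ with $\|\nabla f(Ax)\|\le\varepsilon$ after $O(\mathcal N^2)$ evaluations of $\nabla f$ and $O(\mathcal N^3)$ products.*

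Call $(A,Q)$ *$N$-admissible* if $\|A\|=1$, $\mathcal N(A,C,\varepsilon)\le N$ and $A(C)\cap Q\ne\emptyset$. Randomized methods are assumed to be measurable.

**Theorem 3.2.** *There is an absolute constant $c>0$ such that the following hold for all sufficiently large integers $N$.*

*(i) There are a finite-dimensional $H_1$, a polytope $C$, a ball $Q$ and $\varepsilon>0$ such that every randomized blind method with at most $cN^3$ products finds an $\varepsilon$-solution with probability less than $1/10$ on some $N$-admissible pair $(A,Q)$. This holds even if the method is given $Q$.*

*(ii) For every integer $B\ge1$ there are a finite-dimensional $H_1$, a polytope $C$ and $\varepsilon>0$ such that every randomized blind method with at most $B$ products and at most $cN^2$ projections finds an $\varepsilon$-solution with probability less than $1/10$ on some $N$-admissible pair.*

We first show that a fast informed method can exist only if certain determinants formed from $A(C)$ are small. We then build an accelerated scheme that exploits this fact without knowing $A(C)$.

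### 3.1. The geometry of $A(C)$

In this subsection $K=A(C)$ is compact and $N\ge\mathcal N(A,C,\varepsilon)$ is an integer. The next lemma adapts the resisting oracle of Nemirovsky and Yudin [17] to projections. The use of boxes for lower bounds also appears in [21].

**Lemma 3.1.** *Let $\|h_j\|\le1$ for $1\le j\le k$. Suppose that $\{(\langle h_j,y\rangle)_j:y\in K\}$ contains a box $\prod_j[c_j-a_j,c_j+a_j]$. Then*
$$\sum_j\log_+\frac{a_j}{18\sqrt{2N}\,\varepsilon}\le 2N\log9 .$$

*Proof.* Choose a polytope $P\subset K$ whose image contains the box, and a finite $\varepsilon$-net of $K$. Run an informed method that succeeds with $N$ projections, and regard the image of its output as query number $n=N+1$. We construct $Q$ while answering the queries $q_1,\dots,q_n$.

We maintain numbers $t_j$, initially $1$, and intervals $[c_j-t_ja_j,c_j+t_ja_j]$. Let $\mathcal L$ consist of the $1$-Lipschitz affine functions
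$$l_{j,\pm}(y)=t_j\big(t_ja_j/3\pm(\langle h_j,y\rangle-c_j)\big),$$
and let $U$ be their maximum.

Each query selects one $l_{j,\pm}$. We then replace the $j$th interval by its outer third on which $l_{j,\pm}\le0$. Thus $t_j$ becomes $t_j/3$ and $c_j$ moves by $2t_ja_j/3$. This does not increase $U$, because for $s\geq0$
$$\tfrac{t_j}3\big(\tfrac{t_ja_j}9+\tfrac{2t_ja_j}3+s\big)\le t_j\big(\tfrac{t_ja_j}3+s\big).$$

Start with $Q_0=H_2$ and $g_0=0$. At query $i$, choose a unit vector $e_i$ orthogonal to $P$, the net, all $h_j$, the point $q_i$, all earlier answers and $e_1,\dots,e_{i-1}$. For $l\in\mathcal L$ put
$$Q^l=\{y\in Q_{i-1}:l(y)\le\langle g_{i-1}+e_i,y\rangle\}.$$
This polyhedron is nonempty, since $Q_{i-1}$ is invariant under translation along $e_i$. Select $l$ maximizing $d(q_i,Q^l)$. Set $Q_i=Q^l$ and $g_i=g_{i-1}+3e_i$, and answer $p_i=P_{Q_i}q_i$. We claim that
$$U(p_i)\le\langle g_i,p_i\rangle. \tag{3}$$

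There is a Lagrange multiplier $\lambda\ge0$ such that $p_i$ minimizes
$$\tfrac12\|y-q_i\|^2+\lambda\big(l(y)-\langle g_{i-1}+e_i,y\rangle\big)$$
over $Q_{i-1}$, and the second term vanishes at $p_i$. Variation along $e_i$ gives $\langle e_i,p_i\rangle=\lambda$.

Let $l'\in\mathcal L$ and $p'=P_{Q^{l'}}q_i$. We have $\|p'-q_i\|\le\|p_i-q_i\|$ and $l'(p')\le\langle g_{i-1}+e_i,p'\rangle$. Strong convexity therefore gives
$$\lambda(l-l')(p')\ge\tfrac12\|p'-p_i\|^2 .$$
If $\lambda=0$, then $p'=p_i$, so $l'(p_i)\le\langle g_i,p_i\rangle$. If $\lambda>0$, then
$$(l-l')(p_i)\ge\tfrac1{2\lambda}\|p'-p_i\|^2-2\|p'-p_i\|\ge-2\lambda ,$$
so $l'(p_i)\le l(p_i)+2\lambda\le\langle g_i,p_i\rangle$. This proves (3).

Later vectors $e_{i'}$ are orthogonal to $p_i$, and $U$ never increases. Hence (3) shows that $p_i$ satisfies all later constraints, so every answer is the projection onto $Q:=Q_n$. A point of $P$ whose coordinates lie in the final intervals belongs to $Q$. Thus $Q$ meets $K$, and consequently $\|q_n-p_n\|\le\varepsilon$.

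It follows that $p_n$ is within $2\varepsilon$ of the net, which is orthogonal to $g_n$. If the index $j$ was selected $n_j$ times, then (3) gives
$$9^{-n_j}a_j/3\le\langle g_n,p_n\rangle\le6\sqrt n\,\varepsilon .$$
Take logarithms and use $\sum_jn_j=n\le2N$. □

**Lemma 3.2.** *There is an absolute constant $c_0$ with the following property. Let $0\in K$, let $N$ be a power of two, and put $k=128N-1$ and $r=c_0N^{3/2}\varepsilon$. Then*
$$\det\Big(I+r^{-2}\sum_{j=1}^ky_j\otimes y_j\Big)<2^k\qquad\text{for all }y_1,\dots,y_k\in K .$$

*Proof.* Define $Y:\mathbb R^k\to H_2$ by $Yt=\sum t_jy_j$. Then $Y([0,1/k]^k)\subset K$. Let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of $Y$. Let $E_i$ be spanned by the right singular vectors with indices $2^i\le j<2^{i+1}$, and put $d_i=2^i$ and $s_i=\sigma_{2^{i+1}-1}$. Since $k+1$ is a power of two, $\sum d_i=k$.

Let $Z_i$ be the orthogonal projection of the unit ball of $\ell_1^k$ onto $E_i$, and write $d=d_i$. By Carathéodory's theorem, $Z_i$ is covered by $\binom kd$ absolutely convex hulls of $d$ vectors of norm at most $1$. Hence
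$$\operatorname{vol}Z_i\le\binom kd\frac{2^d}{d!}\le(2e^2k/d^2)^d .$$
Also $Z_i$ contains the ball of radius $k^{-1/2}$, whose volume is at least $(2/\sqrt{kd})^d$.

For $i\ge1$, Lemma 2.4 now gives a subspace $G_i\subset E_i$ of dimension $n_i=d_i/2$ such that
$$\|u\|\le c_1(k/d_i)^3k^{-1/2}\quad(u\in Z_i\cap G_i),\qquad c_1=(4\pi e^2)^2 .$$
The same bound holds trivially for $G_0=E_0$, with $n_0=1$.

Choose orthonormal bases $(w_{il})_l$ of the spaces $G_i$, and put $\gamma_i=c_1^{-1}(d_i/k)^4$. For $u=\sum u_{il}w_{il}$ we have $P_{E_i}u\in G_i\cap\|u\|_1Z_i$, and therefore
$$\sum_{i,l}\gamma_i|u_{il}|\le\sum_i\gamma_i\sqrt k\,\|P_{E_i}u\|\le\sum_i\frac{d_i}k\|u\|_1=\|u\|_1 .$$
By comparison of support functions, the image of $[-1,1]^k$ under $t\mapsto(\langle w_{il},t\rangle)$ contains $\prod_{i,l}[-\gamma_i,\gamma_i]$.

There are vectors $h_{il}$ of norm at most $1$ with $Y^*h_{il}=s_iw_{il}$. Lemma 3.1 applies to them with half-sides $s_i\gamma_i/(2k)$. Put $\Theta=10^6$ and $\tau=36c_1\Theta^4k\sqrt{2N}\varepsilon$. Using $\log_+t\le\sqrt t$, we obtain
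$$\sum_in_i\log_+\frac{s_i}\tau\le2N\log9+4\sum_id_i\log_+\frac k{\Theta d_i}\le2N\log9+\frac{14k}{\sqrt\Theta}\le\frac k{20}.$$

The first three singular values are at most $s_0$. For $i\ge1$, the $4n_i$ singular values belonging to $E_{i+1}$ are at most $s_i$. Thus $\sum_j\log_+(\sigma_j/\tau)\le k/5$. Choose the absolute constant $c_0$ so that $r\ge2\tau$. Then
$$\sum_j\log(1+\sigma_j^2/r^2)\le k\log\tfrac54+\tfrac25k<k\log2 .\qquad\square$$

### 3.2. An accelerated scheme

The scheme below combines the centre of gravity idea (see [17]), exponential weights, an extragradient step and Nesterov's weights [18]. The treatment of shortened steps follows Carmon et al. [5].

A *prior* $\pi$ on a Hilbert space $H$ is one of the following:

- a positive log-concave probability density, when $\dim H<\infty$;
- a Gaussian law $N(0,vM)$, where $M-I$ is positive semidefinite and has finite rank.

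A *potential* is a maximum $V$ of finitely many continuous affine functions with $\mathbb E_\pi e^{-V}<\infty$. Put $\Phi(V)=-\log\mathbb E_\pi e^{-V}$. Let $z$ and $\Sigma$ be the mean and covariance of the probability measure $\mu\propto e^{-V}\pi$, and set
$$|a|_\Sigma=\langle\Sigma a,a\rangle^{1/2},\qquad\mathcal E=\{u:\langle\Sigma^{-1}(u-z),u-z\rangle\le24^{-2}\}.$$

In the Gaussian case, integrals are taken on any finite-dimensional subspace $W$ that contains the range of $M-I$ and the slopes of the functions involved. We have $z\in W$, and we put $\Sigma=vI$ on $W^\perp$. None of these objects depends on the choice of $W$.

A maximum $\chi$ of finitely many continuous affine functions is a *cut of size $s$* if, for some $a,b\in H$ and $d\in\mathbb R$,
$$\chi(u)\ge d+\langle a,u-z\rangle+\langle b,u-z\rangle_+\quad\forall u,\qquad s=|a|_\Sigma+|b|_\Sigma,\qquad d+\frac{|b|_\Sigma}8\ge\frac s{24}.$$
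Put $\kappa=48^{-2}$.

**Lemma 3.3.** *Let $\chi$ be a cut of size $s$, let $\theta\geq0$ and let $\theta s\le1/48$. Then $\Phi(V+\theta\chi)\ge\Phi(V)$. If $\theta s=1/48$, then $\Phi(V+\theta\chi)\ge\Phi(V)+\kappa$.*

*Proof.* Let $\zeta$ be as in Lemma 2.2. The density bound gives $\mathbb E\zeta_+=\frac12\mathbb E|\zeta|\ge\frac18$. With $\lambda=1/48$, the tail bound gives
$$\mathbb E\zeta^2e^{\lambda|\zeta|}\le1+\lambda\mathbb E|\zeta|^3e^{\lambda|\zeta|}\le1+6e\lambda(1-\lambda)^{-4}\le2 .$$

Let $R=\langle a,u-z\rangle+\langle b,u-z\rangle_+$, where $u\sim\mu$. Then $\mathbb ER\ge|b|_\Sigma/8$, and $|R|\le|a|_\Sigma|\zeta_1|+|b|_\Sigma|\zeta_2|$ for two variables of the above kind. Convexity of $t^2e^{\theta t}$ on $[0,\infty)$ gives $\mathbb ER^2e^{\theta|R|}\le2s^2$.

By Taylor's formula, $\mathbb Ee^{-\theta R}\le1-\theta\mathbb ER+\theta^2s^2$. Hence
$$\Phi(V+\theta\chi)-\Phi(V)=-\log\mathbb E_\mu e^{-\theta\chi}\ge\theta s/24-\theta^2s^2.\qquad\square$$

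Fix a smooth convex $f$ on $H$ and $v>0$, and put $\beta=\kappa/(4v)$. The scheme updates a triple $(V,y,\Omega)$, initially $(0,0,0)$. A step begins by defining $\delta>0$, $\alpha$, $\psi$ and $g_0$ through
$$\delta^2=\beta(\Omega+\delta),\quad\alpha=\frac\delta{\Omega+\delta},\quad\psi(u)=f((1-\alpha)y+\alpha u),\quad g_0=\nabla\psi(z).$$
A nonempty closed convex set $X$ is then chosen.

**CASE A:** $X$ misses the interior of $\mathcal E$. Take a nonconstant continuous affine $\chi$ with $\chi\le0$ on $X$ and $\chi\ge0$ on $\mathcal E$. It is a cut of size $s=|\nabla\chi|_\Sigma$. Put $\theta=1/(48s)$ and $V^+=V+\theta\chi$, and keep $y$ and $\Omega$.

**CASE B:** $X$ meets the interior of $\mathcal E$. Let $w'$ minimize $\langle g_0,\cdot\rangle$ on $X\cap\mathcal E$. By the sum rule for normal cones, there is a normal vector $\nu$ to $X$ at $w'$ such that $w'$ minimizes $\langle g_0+\nu,\cdot\rangle$ on $\mathcal E$. Choose any
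$$w\in\mathcal E\quad\text{with}\quad\langle g_0,w\rangle\le\langle g_0,w'\rangle. \tag{4}$$
Put $g_1=\nabla\psi(w)$ and
$$\chi(u)=\langle g_1,u-w\rangle+\langle g_0-g_1,u-z\rangle_++\langle\nu,u-w'\rangle .$$
This is a cut with $a=g_1+\nu$, $b=g_0-g_1$ and $d=\chi(z)$, because
$$\chi(z)\ge\langle a+b,z-w'\rangle-\langle b,z-w\rangle\ge\frac{|a+b|_\Sigma-|b|_\Sigma}{24}\ge\frac{|a|_\Sigma-2|b|_\Sigma}{24}.$$
Let $s$ be its size. With $1/0=\infty$, put
$$\theta=\min\Big\{\Omega+\delta,\frac1{48s}\Big\},\quad V^+=V+\theta\chi,\quad\Omega^+=\Omega+\theta\alpha,\quad y^+=\frac{\Omega y+\theta\alpha w}{\Omega^+}.$$

The steps may be divided into *epochs*. At the start of an epoch, $V$ is reset to $0$ and the prior may change, but $y$ and $\Omega$ are kept.

**Lemma 3.4.** *Suppose that $n$ steps are made, that $y^*$ lies in every set $X$ used, and that the final point $y$ satisfies $f(y)\ge f(y^*)$. Let $\xi$ be a centred random vector in a finite-dimensional subspace, with $\mathbb E\langle e,\xi\rangle^2\le v$ for all unit vectors $e$. Assume that the final potentials of the epochs satisfy*
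$$\sum_{\rm epochs}\big(\Phi(V)-\mathbb EV(y^*+\xi)\big)\le\kappa n/4. \tag{5}$$
*Then $f(y)-f(y^*)\le32v/n$. Moreover, $y$ is a convex combination of the points $w$ chosen in Case B, with coefficients at most $4/n$.*

*Proof.* Put $\Delta=f-f(y^*)$ and consider a step in Case B. Let $l_0,l_1$ be the tangent affine functions of $\psi$ at $z$ and $w$, and let $g_*=\nabla\psi(y^*)$. By Lemma 2.1, for suitable unit vectors $e_i$,
$$l_i(y^*+\xi)\le\psi(y^*)+\langle g_i,\xi\rangle-\frac{\|g_i-g_*\|^2}{2\alpha^2}\le\psi(y^*)+\langle g_*,\xi\rangle+\frac{\alpha^2}2\langle e_i,\xi\rangle^2 .$$
Since $l_0(z)\ge l_1(z)$, we have $\chi\le\max(l_0,l_1)-\psi(w)+\langle\nu,\cdot-w'\rangle$. Also $\langle\nu,y^*-w'\rangle\le0$. With $y'=(1-\alpha)y+\alpha w$, it follows that
$$\mathbb E\chi(y^*+\xi)\le\psi(y^*)-\psi(w)+\alpha^2v\le(1-\alpha)\Delta(y)-\Delta(y')+\alpha^2v .$$

From $\theta\le\Omega+\delta$ we get $\theta(1-\alpha)\le\Omega$ and $\theta\alpha^2\le\beta$. Since $\Omega^+y^+=(\Omega-\theta(1-\alpha))y+\theta y'$, convexity gives
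$$\Omega^+\Delta(y^+)\le\Omega\Delta(y)-\theta\,\mathbb E\chi(y^*+\xi)+\kappa/4. \tag{6}$$
This also holds in Case A, where $\mathbb E\chi(y^*+\xi)=\chi(y^*)\le0$.

Let $J$ be the number of steps in Case B with $\theta=\Omega+\delta$. By Lemma 3.3, no step decreases $\Phi$, and each of the other $n-J$ steps increases it by at least $\kappa$. Summing (6) and using (5), we find at the end that
$$0\le\Omega\Delta(y)\le\kappa n/2-\kappa(n-J).$$
Hence $J\ge n/2$. Each of these $J$ steps increases $\sqrt\Omega$ by at least $\delta/(2\sqrt{\Omega+\delta})=\sqrt\beta/2$. The final weight therefore satisfies $\Omega\ge\beta n^2/16$, and $\Delta(y)\le32v/n$.

Finally, each step in Case B has $\theta\le\Omega^+$, so $(\theta\alpha)^2\le\beta\Omega^+$. The coefficient of $w$ is $\theta\alpha$ divided by the final weight, and is thus at most $4/n$. □

### 3.3. Proof of Theorem 3.1

It suffices to treat a general $f$. After one product and a translation, we may assume that $0\in C$. Let $y^*\in K=A(C)$ minimize $f$.

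The method makes a separate run for each $N=1,2,4,\dots$. It stops when a run produces $x\in C$ with $\|\nabla f(Ax)\|\le\varepsilon$. In the run with parameter $N$, take $k$ and $r$ as in Lemma 3.2, and put
$$v=N^2\varepsilon^2,\qquad L=N,\qquad n=\lceil2k(r^2/v+k)/\kappa\rceil=O(N^2).$$

The run keeps an operator $M$, initially $I$, and uses the prior $N(0,vM)$ on $H_2$. It also keeps a growing finite-dimensional subspace $W\subset H_2$, initially $\{0\}$. Whenever a vector is adjoined to $W$, we evaluate $A^*$ on it. Thus $P_WA$ is known, and so is the closed convex set $K+W^\perp$.

The subspace $W$ will always contain the range of $M-I$ and the slopes of $V$. In particular,
$$\langle M^{-1}u,u\rangle=\langle M^{-1}P_Wu,P_Wu\rangle+\|u-P_Wu\|^2. \tag{7}$$

A step of the scheme is attempted as follows.

1. Compute $g_0$ and adjoin it to $W$.
2. For $j=1,\dots,L$, let $X_j=K+W^\perp$ with the current $W$. If $X_j$ misses the interior of $\mathcal E$, prepare a step in Case A with $X=X_j$ and go to item 4. Otherwise choose $w_j\in W$ minimizing $\langle g_0,\cdot\rangle$ on $X_j\cap\mathcal E$, and $x_j\in C$ with $P_WAx_j=w_j$. Compute $Ax_j$ and adjoin it to $W$.
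3. Prepare a step in Case B with $X=X_L$ and $w=L^{-1}\sum w_j$. Record $\bar x=L^{-1}\sum x_j$, and adjoin $g_1$ to $W$.
4. If $\langle M^{-1}u,u\rangle\le r^2$ for all $u\in P_WK$, *accept* the step. Otherwise discard it and *restart*: choose $x\in C$ for which $P_WAx$ violates this inequality, compute $Ax$, adjoin it to $W$, add $r^{-2}Ax\otimes Ax$ to $M$, and begin a new epoch.

In item 2 a minimizer exists in $W$, because $g_0\in W$ and $P_W$ maps both $X_j$ and $\mathcal E$ into themselves. Condition (4) holds in item 3 because the sets $X_j$ decrease. An affine function bounded above on $K+W^\perp$ has its slope in $W$, so all slopes of the new cut lie in $W$.

The run is abandoned at its $k$th restart. Otherwise it ends after $n$ accepted steps. If $\Omega>0$, it then outputs the convex combination $x$ of the points $\bar x$ whose coefficients are those that express $y$ through the points $w$. A run costs $O(N^2)$ gradients and $O(N^3)$ products. By summing a geometric series, it remains only to prove that the run succeeds when $N\ge\mathcal N$.

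By (7), a restart multiplies $\det M$ by
$$1+r^{-2}\langle M^{-1}Ax,Ax\rangle>2 .$$
Lemma 3.2 shows that there are fewer than $k$ restarts. Applied with some $y_j$ equal to $0$, it also shows that $\log\det M\le k$ throughout.

Let $\xi\sim N(0,vI)$ on the final subspace $W$. Consider an epoch with at least one accepted step, and take $W$ and $M$ at its last accepted step. The final potential of this epoch depends only on $P_Wu$, and $P_Wy^*$ passed the test in item 4. Lemma 2.3, applied on $W$ with $\phi=-V$, gives
$$\Phi(V)-\mathbb EV(y^*+\xi)\le\mathrm{KL}\big(N(P_Wy^*,vI)\,\|\,N(0,vM)\big)\le\frac{r^2}{2v}+\frac k2. \tag{8}$$
Epochs without accepted steps contribute $0$, so (5) holds. Since $n\ge256N^2$, Lemmas 3.4 and 2.1 yield
$$\|\nabla f(y)\|^2\le2\big(f(y)-f(y^*)\big)\le64v/n\le\varepsilon^2/4 .$$

Each error $Ax_j-w_j$ is orthogonal to $W$ when it is created, and belongs to $W$ afterwards. All these errors, over the whole run, are therefore mutually orthogonal.

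In an accepted step, $Ax_j$ belongs to the set tested in item 4. Applying (7) with the subspace used to choose $x_j$, we get $\|Ax_j-w_j\|\le r$. The bound on the coefficients in Lemma 3.4 now gives
$$\|Ax-y\|^2\le nL\Big(\frac4{nL}\Big)^2r^2\le\frac{\varepsilon^2}4,$$
because $nL\ge64c_0^2N^3$. Hence $\|\nabla f(Ax)\|\le\varepsilon$. □

### 3.4. Proof of Theorem 3.2

We first bound the informed cost for two sets:
$$K_1=\Big\{y\in\mathbb R^m:y_i\ge0,\ \sum y_i\le1\Big\},\qquad K_2=\{y\in\mathbb R^m:1\ge y_1\ge\dots\ge y_m\ge0\}.$$
The rate below for $K_1$ is known for $\ell_1$ balls, at least up to logarithmic factors [12, 15].

**Lemma 3.5.** *Let $m$ be a power of two, let $p\ge1$, and let $f$ be smooth convex on $\mathbb R^m$. With $O(p)$ gradients one can minimize $f$ over $K_1$ with error at most $p^{-3}$, and over $K_2$ with error at most $mp^{-4}$.*

*Proof.* Use one epoch of the scheme with $X=K_i$ and $w=w'$, and let $y^*$ minimize $f$ on $K_i$. Let $\mathrm{Lap}(a,t)$ have density $e^{-|u-a|/t}/(2t)$. Its variance is $2t^2$, and direct integration gives
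$$\mathrm{KL}\big(\mathrm{Lap}(a,t)\,\|\,\mathrm{Lap}(0,t')\big)\le\log(t'/t)+|a|/t'\qquad(t'\ge t).$$
In the orthonormal basis specified below, $\xi$ has independent $\mathrm{Lap}(0,t)$ coordinates, and $v=2t^2$.

For $K_1$, use the standard basis and $t=1/p$, and let $\pi$ be the law of $\xi$. The law of $y^*+\xi$ has relative entropy at most $p$ with respect to $\pi$.

For $K_2$, use the Haar basis, counting the constant vector in level $0$. Level $j$ has at most $2^{j+1}$ vectors, supported on intervals of length $m2^{-j}$. The oscillations of $y^*$ on these intervals sum to at most $1$. Hence the absolute values of its level $j$ coefficients sum to at most $2\sqrt{m2^{-j}}$.

Put $t=\sqrt m\,p^{-3/2}$. Let $\pi$ have independent centred Laplace coordinates of scale $t\max(1,p2^{-j})$ in level $j$. The relative entropy is at most
$$\sum_{2^j\le p}\Big(2^{j+1}\log\frac p{2^j}+2\sqrt{p2^j}\Big)+\sum_{2^j>p}2p^{3/2}2^{-j/2}\le21p .$$

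In both cases Lemma 2.3 gives (5) for $n=\lceil84p/\kappa\rceil$. Lemma 3.4 bounds the error by $64t^2/n\le t^2/p$. □

To prove the theorem, we hide a chain of Nemirovsky's type [16] under Gaussian noise. The entropy recursion follows an idea of Simchowitz, El Alaoui and Recht [20], and the use of slack in the chain follows Woodworth and Srebro [22].

**Step 1: the instances.** Fix a power of two $m$, and put $\varepsilon=1/(8\sqrt m)$ and $\eta=\varepsilon/4$. Let $D$ be a large integer. All limits below are taken as $D\to\infty$, and are uniform over the methods considered.

Take a rooted tree of depth $m$ in which each inner node has $2^D$ children. Let $H_1$ have an orthonormal basis $(e_\omega)$ indexed by the nodes, and write $x_\omega=\langle e_\omega,x\rangle$. Let $C$ be the convex hull of the indicator vectors of the paths from the root to a leaf.

Choose such a path $\omega_0,\dots,\omega_m$ uniformly at random, and let $x^*$ be its indicator vector. Fix $2m$ mutually orthogonal copies of $\mathbb R^D$ in $H_2$, with sum $Y$. Choose independent vectors $a_1,b_1,\dots,a_m,b_m$, one in each copy, uniformly from $\{\pm D^{-1/2}\}^D$. The *data of level $i$* are $a_i$, $b_i$ and the index of $\omega_i$ among its siblings.

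For part (i), put
$$S=\sum_{i=1}^ma_i\otimes(e_{\omega_{i-1}}-e_{\omega_i}),\qquad Q'=\{0\}.$$
For part (ii), put
$$S=\sum_{i=1}^m(a_i+b_i)\otimes e_{\omega_i},$$
$$Q'=\Big\{y:\|y\|\le\sqrt{2m},\ \ \langle a_1,y\rangle\ge1,\ \ \langle a_i-b_{i-1},y\rangle\ge-\tfrac1{4m}\ \ (2\le i\le m)\Big\}.$$
In both cases $Sx^*\in Q'$. Let $Q$ be the closed $\eta$-neighbourhood of $Q'$, and let
$$A=S+\sigma G,\qquad\sigma^2=\frac{\eta^2}{10m(m+1)D},$$
where $G:H_1\to Y$ has independent standard Gaussian entries.

A chi-square variable with $d$ degrees of freedom exceeds $5d$ with probability at most $e^{-d}$. Apply this with $d=2mD$ to the $2^{mD}$ vertices of $C$. With probability tending to $1$,
$$\|Ax-Sx\|\le\eta\qquad\forall x\in C. \tag{9}$$

Assume (9). Then $Ax^*\in Q$. The set $S(C)$ is isometric to $K_1$ in (i) and to $\sqrt2K_2$ in (ii).

Let $\widetilde Q$ be any closed convex set meeting $A(C)$. The minimum of $\frac12d(\cdot,\widetilde Q)^2$ on $S(C)$ is at most $\eta^2/2$. If $Sx$ attains this minimum up to $\varepsilon^2/8$, then
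$$d(Ax,\widetilde Q)\le\eta+\sqrt{\eta^2+\varepsilon^2/4}\le\varepsilon .$$
Lemma 3.5, applied on the span of $S(C)$, therefore gives
$$\mathcal N(A,C,\varepsilon)=O(m^{1/3})\ \text{ in (i)},\qquad\mathcal N(A,C,\varepsilon)=O(m^{1/2})\ \text{ in (ii)}. \tag{10}$$

Next let $x\in C$ satisfy $x_{\omega_m}\le1/4$. In (i), $\langle\sum a_i,Sx\rangle=1-x_{\omega_m}\ge3/4$. In (ii), the vector $g=\sum_ia_i-\sum_{i<m}b_i$ satisfies $\langle g,Sx\rangle=x_{\omega_m}$, whereas $\langle g,\cdot\rangle\ge3/4$ on $Q'$. In both cases
$$d(Sx,Q')\ge\frac1{2\sqrt{2m}}>\varepsilon+2\eta .$$
Under (9), such an $x$ is not an $\varepsilon$-solution.

Consider a method with fewer than $m$ products in (i), or with fewer than $m$ projections and at most $B$ products in (ii). We may assume that it respects its budget and outputs a point of $C$ whatever answers it receives. We shall prove that its output satisfies
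$$\mathbb P(x_{\omega_m}>1/4)\to0. \tag{11}$$

**Step 2: independent noise.** We may answer projections with $P_{Q'}$, from which $P_Q$ can be computed. By linearity, we may assume that the queries to $A$ are orthonormal, and that the queries to $A^*$ are orthonormal and lie in $Y$.

Let $\Pi_1$ and $\Pi_2$ project onto the orthogonal complements of the earlier queries in $H_1$ and $Y$. Condition on the data of all levels and on the past. By induction and the independence of orthogonal Gaussian components, $\Pi_2G\Pi_1$ is a standard Gaussian matrix between these complements.

For a new query $x$, the vector $(I-\Pi_2)Ax$ is already known. The vector $\Pi_2Ax$ has the conditional law of $\Pi_2(Sx+\sigma\gamma)$, where $\gamma$ is a fresh standard Gaussian vector. The same argument applies to $A^*$.

The method can thus be simulated from the answers $Sx+\sigma\gamma$ and $S^*h+\sigma\gamma'$, with fresh noise at each call. This preserves the joint law of the data and the output, so it suffices to prove (11) for such answers.

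**Step 3: two auxiliary experiments.** Let $j$ count the products in (i) and the projections in (ii), including the current call. Let $S_j$ be the sum of the first $j$ terms of $S$. In (ii), let $Q'_j$ be defined by the norm constraint and the first $j$ linear constraints of $Q'$. In (i), put $Q'_j=Q'$.

- In experiment $\mathbb P_1$, products are answered as in Step 2, and projections are taken onto $Q'_j$.
- Experiment $\mathbb P_0$ is the same, except that products use $S_j$ in place of $S$.

Both are joint laws of the data, the internal randomness of the method and the answers. Let $E$ be the event that $x_{\omega_m}>1/4$, or that some answer to a projection lies outside $Q'$. A projection onto $Q'_j$ that lies in $Q'$ is the projection onto $Q'$. Hence the probability in (11) is at most $\mathbb P_1(E)$.

Under $\mathbb P_0$, the output is independent of the data of level $m$, so $\mathbb E_0x_{\omega_m}\le2^{-D}$. In (ii), the answer to the $j$th projection has norm at most $\sqrt{2m}$ and is independent of $b_j,\dots,b_m,a_{j+1},\dots,a_m$. Its inner product with each of these vectors has second moment at most $2m/D$. By Markov's inequality, $\mathbb P_0(E)\to0$.

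**Step 4: bounded relative entropy.** Let $I_t$ be the relative entropy of $\mathbb P_1$ with respect to $\mathbb P_0$ up to the $t$th product, so that $I_0=0$. Projections add nothing, since both experiments answer them by the same rule. By the chain rule,
$$I_{t+1}=I_t+\frac{\mathbb E_1\|R\|^2}{2\sigma^2},$$
where $R$ is $(S-S_j)x$ or $(S-S_j)^*h$ according to the query, and $R=0$ if the method has stopped.

The vector $R$ is a combination of vectors of norm at most $2$. Its coefficients are among the $3m$ quantities $x_{\omega_i}$, $\langle a_i,h\rangle$, $\langle b_i,h\rangle$. Only levels $i\ge j$ occur in (i), and only levels $i>j$ occur in (ii). Under $\mathbb P_0$, the data of these levels have not yet been used. Given the past, they still have their original distribution.

Each coefficient $\zeta$, set to $0$ when it does not occur, therefore satisfies
$$\mathbb E_0e^{D\zeta^2/4}\le2 .$$
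For $x_{\omega_i}$, this follows from $e^{Du/4}\le1+2^Du$ on $[0,1]$ and the conditional bound $2^{-D}$ on its second moment. For the inner products, it is the usual subgaussian bound for a sum of random signs.

Lemma 2.3 gives $\mathbb E_1\zeta^2\le4(I_t+1)/D$. Since $\|R\|^2\le12m\sum\zeta^2$, we obtain
$$I_{t+1}\le I_t+\frac{72m^2}{\sigma^2D}(I_t+1).$$
The number $\sigma^2D$ depends only on $m$. Hence $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$ is bounded independently of $D$. The second assertion of Lemma 2.3 gives $\mathbb P_1(E)\to0$, and (11) follows.

**Step 5: conclusion.** Fix $D$ so large that (9) fails with probability less than $1/100$ and the probability in (11) is less than $1/100$. Fix $\Lambda$ with $\mathbb P(\|A\|>\Lambda)<1/100$.

Adjoin one coordinate to $H_1$, and let $A$ map its unit vector to a fixed vector of norm $\Lambda$ orthogonal to $Y$. Then replace $A$ by $A/\Lambda$ and $C$ by $\Lambda C$. This reveals nothing and leaves $A(C)$ unchanged, and now $\|A\|=1$ with probability greater than $99/100$.

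By (10), we can choose the power of two $m$ with $m>cN^3$ in (i), or $m>cN^2$ in (ii), so that the pair is $N$-admissible whenever (9) holds and $\|A\|=1$. Conditionally on these two events, the method succeeds with probability less than $1/98$. Its success probability is therefore less than $1/10$ on some $N$-admissible pair. In (i) the ball $Q$ is not random, so it may be disclosed. □

## 4. APPLICATIONS AND EXAMPLE

In this section $C$ is bounded, $H_2$ is infinite-dimensional, $A(C)$ is compact and $\mathcal N=\mathcal N(A,C,\varepsilon)$.

### 4.1. Application to Split Minimization

Let $g$ be a proper lower semicontinuous convex function on $H_2$ with a minimizer in $A(C)$. Its Moreau envelope is smooth convex, has the same minimizers, and has gradient $I-\operatorname{prox}_g$, see [2]. Theorem 3.1 gives the following.

**Corollary 4.1.** *A blind method finds $x\in C$ with $\|Ax-\operatorname{prox}_g(Ax)\|\le\varepsilon$ using $O(\mathcal N^2)$ evaluations of $\operatorname{prox}_g$ and $O(\mathcal N^3)$ products.*

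### 4.2. Application to Split Equilibrium and Fixed Point Problems

**Theorem 4.1.** *Let $T:H_2\to H_2$ be quasi-nonexpansive with a fixed point $y^*\in A(C)$. A blind method finds $x\in C$ with $\|Ax-TAx\|\le\varepsilon$ using $O(\mathcal N^4)$ evaluations of $T$ and $O(\mathcal N^7)$ products.*

*Proof.* Modify the runs of Section 3.3 by taking $v=\varepsilon^2/8$, $g_0=0$ and $L=\lceil16r^2/\varepsilon^2\rceil=O(N^3)$. In item 3, compute $h=A\bar x-TA\bar x$, and stop if $\|h\|\le\varepsilon$. Otherwise adjoin $e=h/\|h\|$ to $W$ and use
$$\chi(u)=\langle e,u-w\rangle+2\langle e,u-w\rangle_+ .$$
Since $w\in\mathcal E$, this is a cut with $a=e$, $b=2e$ and $d=-|e|_\Sigma/8$. Always take $\theta=1/(48s)$.

In an accepted step of this kind, orthogonality of the errors gives $\|A\bar x-w\|\le r/\sqrt L\le\varepsilon/4$. The inequality $\|TA\bar x-y^*\|\le\|A\bar x-y^*\|$ gives $\langle e,y^*-A\bar x\rangle\le-\|h\|/2$. Hence $\langle e,y^*-w\rangle\le-\varepsilon/4$. Since $(t-\varepsilon/4)_+\le t^2/\varepsilon$, we obtain
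$$\mathbb E\chi(y^*+\xi)\le-\varepsilon/4+2v/\varepsilon=0 .$$
The same sign holds in Case A. By Lemma 3.3, every accepted step increases $\Phi(V)-\mathbb EV(y^*+\xi)$ by at least $\kappa$.

If $N\ge\mathcal N$, there are at most $k$ epochs. By (8), there are then at most $k(r^2/v+k)/(2\kappa)=O(N^4)$ accepted steps before the method stops. We abandon any run that exceeds this number or makes $k$ restarts, and double $N$. □

To apply this to the problem of [1], take $T=T^{F_2}_{r_0}$ for a fixed $r_0>0$. In place of $C$, take the set of points of $EP(F_1)$ that are fixed by every $T_i$, assuming that it is known, bounded, closed and convex and has compact image under $A$. Since $F_2=0$ is allowed, an informed method for this problem needs at least $\mathcal N-1$ resolvent evaluations in the worst case. Blind and informed methods are therefore polynomially related for the SEP as well. We do not know the best exponents in this case.

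### 4.3. Example

Let $m$ be a power of two, let $C=K_1\subset\mathbb R^m$, and define the discrete integration operator $A:\mathbb R^m\to\ell_2$ by
$$(Ax)_i=m^{-1/2}\sum_{j=i}^mx_j\quad(i\le m),\qquad (Ax)_i=0\quad(i>m).$$
Testing on a constant vector gives $\|A\|\ge\sqrt{m/3}$. The usual accelerated bound $O(\|A\|\operatorname{diam}C/\varepsilon)$ therefore grows as the discretization is refined.

On the other hand, $A(C)=m^{-1/2}K_2$, so Lemma 3.5 gives $\mathcal N=O(\varepsilon^{-1/2})$ for $\varepsilon\le1$. Without being told anything about $A$, the method of Theorem 3.1 finds an $\varepsilon$-solution of every consistent SFP with these data using $O(\varepsilon^{-1})$ projections and $O(\varepsilon^{-3/2})$ products, uniformly in $m$.
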